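# Completing the Square for Optimal Generalization in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Sugiyama and Ogawa that characterizes sample points with the optimal generalization capability. The proof expands one square, which expresses the generalization error as a constant plus the squared distance between the learning operator and a multiple of the adjoint sampling operator, scaled by the noise variance. The lower bound, the optimality condition, and the optimal learning method all follow from this identity. It needs no eigenvalues, operator square roots, or auxiliary inequalities. We also show that the bound is attained in trigonometric polynomial models for every feasible number of sample points, whereas attainability must be assumed in general models.

**Keywords**

active learning, generalization capability, tight frames, completion of squares, trigonometric polynomial space.

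## 1 Introduction

In supervised learning, an unknown function is estimated from its noisy values at finitely many points. The accuracy of the estimate, its *generalization capability*, depends on where these points lie, and *active learning* is the problem of placing them well. Sugiyama and Ogawa [7, Theorem 1] treated finite dimensional reproducing kernel Hilbert spaces whose kernel is constant on the diagonal. Their optimality condition says that the sampling operator $A$ is a multiple of an isometry. The corresponding fact in frame theory is that unit norm tight frames minimize the mean squared reconstruction error [5][4].

Bounds of this kind have been proved in two ways. One is *spectral*: the error is written in terms of the eigenvalues of $A^*A$ and minimized with their sum fixed [4][7]. The other works with the *trace inner product*. For square matrices, the Cauchy–Schwarz inequality gives a lower bound on the Frobenius norm of the inverse [2][3][8]. Zhang [8, Lemma 2.1] also uses the identity

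$$\operatorname{tr}G^{-1}-2\operatorname{tr}Y+\operatorname{tr}(YGY)=\|G^{1/2}(Y-G^{-1})\|_F^2$$

for real positive definite $G$ and symmetric $Y$. These trace arguments concern weighing designs, but they can be adapted to the present problem, and they are the closest earlier work known to us.

Our proof is of the second kind. Completing a square is a classical device, familiar from proofs of the Cauchy–Schwarz inequality and the Gauss–Markov theorem, and we claim no novelty for it. The simplification comes from applying it to the learning operator itself, with the correct constant inserted from the start. Then the only property of the learning operator needed for the bound is that it is unbiased.

Section 2 fixes the setting. Section 3 states the theorem and compares its proof with the earlier arguments. Section 4 discusses when the bound is attained. The whole proof of the theorem is Appendix A.1.

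## 2 Formulation of the learning problem

This section recalls the setting of [7].

### 2.1 Sampling and learning operators

Let $H$ be a reproducing kernel Hilbert space of complex functions on $\mathcal D\subset\mathbf R^L$, of finite dimension $\mu\ge1$. Its kernel is assumed to satisfy

$$K(\boldsymbol x,\boldsymbol x)=r\quad\text{for all }\boldsymbol x\in\mathcal D. \tag{1}$$

Sample points $\boldsymbol x_1,\dots,\boldsymbol x_M\in\mathcal D$, with repetitions allowed, define the *sampling operator*

$$Af=(f(\boldsymbol x_1),\dots,f(\boldsymbol x_M))^\top .$$

Let $\{\boldsymbol e_m\}_{m=1}^M$ be the standard basis of $\mathbf C^M$. The reproducing property says that $A^*\boldsymbol e_m=K(\cdot,\boldsymbol x_m)$, so Eq.(1) gives

$$\|A^*\boldsymbol e_m\|^2=r\quad\text{for }m=1,\dots,M. \tag{2}$$

As in [7], the range of $A^*$ is required to be the whole space:

$$\mathcal R(A^*)=H. \tag{3}$$

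Equivalently, $A$ is injective. This forces $M\ge\mu$ and $r>0$. We call a linear operator $A:H\to\mathbf C^M$ *admissible* if it satisfies Eqs.(2) and (3), whether or not it comes from sample points.

For a target $f\in H$ we observe $\boldsymbol y=Af+\boldsymbol\epsilon$. The noise has mean zero and

$$\mathrm E_{\boldsymbol\epsilon}\,\epsilon_m\overline{\epsilon_{m'}}=\sigma^2\delta_{mm'},\qquad\sigma^2>0. \tag{4}$$

A linear *learning operator* $X:\mathbf C^M\to H$ produces the estimate $\hat f=X\boldsymbol y$. It is *unbiased* if $XA=I$, the identity on $H$.

### 2.2 Generalization error and least squares learning

The generalization error is

$$J_G=\mathrm E_{\boldsymbol\epsilon}\|\hat f-f\|^2 .$$

The learning operator of [7] is the Moore–Penrose generalized inverse $A^\dagger$. Of its four defining equations [1], we use only

$$AA^\dagger A=A,\qquad(AA^\dagger)^*=AA^\dagger. \tag{5}$$

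For an operator $B:\mathbf C^M\to H$, let $\|B\|_F^2$ be the sum of the squared moduli of its matrix entries in orthonormal bases. Summing by columns or by rows, we have

$$\|B\|_F^2=\sum_{m=1}^M\|B\boldsymbol e_m\|^2=\operatorname{tr}(BB^*). \tag{6}$$

## 3 Optimal generalization by completing the square

This section presents the identity and its consequences. Throughout, we put

$$c=\frac{\mu}{rM}.$$

### 3.1 Necessary and sufficient condition

**Theorem 1** *Let $A$ be admissible and let the noise satisfy Eq.(4). Then every unbiased learning operator $X$ satisfies*

$$J_G=\frac{\sigma^2\mu^2}{rM}+\sigma^2\|X-cA^*\|_F^2. \tag{7}$$

*The operator $X=A^\dagger$ is unbiased, and for this operator*

$$J_G\ge\frac{\sigma^2\mu^2}{rM}, \tag{8}$$

*with equality if and only if*

$$\frac{\mu}{rM}A^*A=I. \tag{9}$$

All proofs are collected in Appendix A.

The bound (8) and its equality case are exactly what the proof in [7] establishes. The statement there is worded differently: $J_G$ is *minimized* if and only if Condition (9) holds, and the minimum is then $\sigma^2\mu^2/(rM)$. This follows at once from Theorem 1 if at least one of the competing operators satisfies Condition (9). If none does, then either there is no minimizer and the wording is vacuous, or there is one and it is a counterexample. Theorem 1 therefore yields that wording in every case in which it is true. Section 4 returns to this point.

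### 3.2 Mechanism of the proof

Every unbiased learning operator lies on the affine hyperplane $\operatorname{tr}(XA)=\mu$. The point of this hyperplane nearest to the origin is $cA^*$. By Eq.(2), its squared norm is $\mu^2/(rM)$ wherever the sample points are placed. A design thus attains the bound precisely when this nearest point is itself unbiased, and that is what Condition (9) says.

Table 1 compares the arguments when each is applied to the present theorem. All of them need to evaluate the expectation over the noise and to compute $\operatorname{tr}(A^*A)=rM$.

**Table 1:** Further steps required by each argument, with $G=A^*A$.

| Argument | Lower bound | Necessity of Condition (9) |
|---|---|---|
| Spectral [7] | Reduce to $\operatorname{tr}G^{-1}$, diagonalize $G$, apply the arithmetic–harmonic mean inequality | Use its equality case, find the common eigenvalue, recover $G$ |
| Variational [8] | Reduce to $\operatorname{tr}G^{-1}$, construct $G^{1/2}$, expand a square | Cancel $G^{1/2}$, invert |
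| Cauchy–Schwarz [3][8] | Apply the Cauchy–Schwarz inequality to $\operatorname{tr}(XA)=\mu$ | Use its equality case, find the proportionality constant, multiply by $A$ |
| Appendix A.1 | Expand a square | Multiply by $A$ |

Compared with the first two arguments, ours dispenses with the inverse, the spectrum, and the square root of $G$. The saving over the third is smaller. The Cauchy–Schwarz inequality is itself proved by expanding a square, and we replace the inequality, its equality case, and the determination of the constant by one such expansion. The expansion also gives the exact excess error of every design.

### 3.3 Form of the learning result function

Since Eq.(7) holds for all unbiased $X$, it identifies the optimal learning method together with the optimal design.

**Corollary 1** *Let $A$ be an admissible sampling operator and let $X$ be unbiased. Then $J_G=\sigma^2\mu^2/(rM)$ if and only if $X=cA^*$. In that case Condition (9) holds, $X=A^\dagger$, and*

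$$\hat f(\boldsymbol x)=\frac{\mu}{rM}\sum_{m=1}^My_mK(\boldsymbol x,\boldsymbol x_m). \tag{10}$$

Expanding $K$ in an orthonormal basis turns Eq.(10) into the calculation formula of [7, Theorem 2], which is proved separately there.

## 4 Existence of optimal designs

This section shows that Condition (9) can be met in two natural settings, but not in all. It is not used in the proof of Theorem 1.

### 4.1 Admissible operators and trigonometric polynomial spaces

The *trigonometric polynomial space* of order $(N_1,\dots,N_L)$ on $\mathcal D=[-\pi,\pi]^L$ has the orthonormal basis

$$\{\exp(i\boldsymbol n^\top\boldsymbol x)\mid\boldsymbol n\in\mathbf Z^L,\ |n_l|\le N_l\text{ for }l=1,\dots,L\}. \tag{11}$$

These functions have modulus one, so Eq.(1) holds with $r=\mu=\prod_{l=1}^L(2N_l+1)$.

**Theorem 2** *Let $M\ge\mu$ and $X=A^\dagger$. Suppose that either*

1. *$A$ ranges over all admissible operators, or*
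2. *$H$ is a trigonometric polynomial space and $A$ ranges over all sampling operators satisfying Eq.(3).*

*Then $J_G$ has the minimum value $\sigma^2\mu^2/(rM)$, and its minimizers are exactly the operators in that range which satisfy Condition (9).*

Both constructions in the proof are known. The first is a harmonic frame [4], and the second is a lattice design of the kind studied in [6]. The lattice design works for every $M\ge\mu$, while the grid designs of [7] require $M$ to factor suitably when $L\ge2$.

### 4.2 A space in which the bound is not attained

Let $\mathcal D=\{0,\pi/4\}$, and let $H$ have the orthonormal basis $\{\cos x,\sin x\}$. Then $\mu=2$ and $K(x,x')=\cos(x-x')$, so $r=1$. If $k$ of the $M\ge2$ sample points equal $\pi/4$, then

$$A^*A=\begin{pmatrix}M-k/2&k/2\\k/2&k/2\end{pmatrix}.$$

Eq.(3) holds exactly when $1\le k\le M-1$. There are finitely many such designs, so one of them minimizes $J_G$. None satisfies Condition (9), because the off-diagonal entry is nonzero. Hence, when one minimizes over sample points in a general space, attainability cannot be dropped from the "only if" assertion.

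## 5 Conclusion

We derived the optimality condition of Sugiyama and Ogawa by expanding $\|X-cA^*\|_F^2$. The resulting identity covers all unbiased linear learning operators, gives their exact excess error, and exhibits the optimal learning result function. In trigonometric polynomial models, the bound is attained whenever the number of sample points is at least the dimension.

## A Proofs of theorems and corollary

### A.1 Theorem 1

Let $XA=I$. Then $\hat f-f=X\boldsymbol\epsilon=\sum_m\epsilon_mX\boldsymbol e_m$, so Eqs.(4), (2), and (6) give

$$J_G=\sigma^2\operatorname{tr}(XX^*),\qquad\operatorname{tr}(A^*A)=rM.$$

Since $XA=I=A^*X^*$, we have

$$(X-cA^*)(X-cA^*)^*=XX^*-2cI+c^2A^*A.$$

Taking the trace yields

$$\|X-cA^*\|_F^2=\frac{J_G}{\sigma^2}-2c\mu+c^2rM=\frac{J_G}{\sigma^2}-\frac{\mu^2}{rM},$$

which is Eq.(7).

Since $A$ is injective, $AA^\dagger A=A$ gives $A^\dagger A=I$. Hence Eq.(8) holds, with equality if and only if $A^\dagger=cA^*$. Multiplying this equation on the right by $A$ gives Condition (9). Conversely, Condition (9) and Eq.(5) give

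$$A^\dagger=cA^*AA^\dagger=c(AA^\dagger A)^*=cA^*.\qquad\blacksquare$$

### A.2 Corollary 1

The equivalence is read off from Eq.(7). If $X=cA^*$, then $XA=I$ is Condition (9), so $X=A^\dagger$ by the last line of A.1. Eq.(10) follows from $A^*\boldsymbol e_m=K(\cdot,\boldsymbol x_m)$. ∎

### A.3 Theorem 2

By Theorem 1, it suffices to find one competing operator that satisfies Condition (9). Note that this condition implies Eq.(3).

Let $k_1,\dots,k_\mu$ be consecutive integers. In any orthonormal basis of $H$, define $A$ by the matrix

$$[A]_{m,p}=\sqrt{\frac r\mu}\,\exp\!\left(\frac{2\pi i\,mk_p}{M}\right). \tag{12}$$

Each row has squared norm $r$, so Eq.(2) holds. The $k_p$ are distinct modulo $M$ because $M\ge\mu$. Summing a geometric series, we obtain

$$[A^*A]_{p,p'}=\frac r\mu\sum_{m=1}^M\exp\!\left(\frac{2\pi i\,m(k_{p'}-k_p)}{M}\right)=\frac{rM}{\mu}\delta_{pp'}.$$

This settles Case 1.

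For Case 2, define $\boldsymbol z\in\mathbf Z^L$ by $z_1=1$ and $z_{l+1}=(2N_l+1)z_l$. Put

$$\boldsymbol x_m=\frac{2\pi m}{M}\boldsymbol z\quad\text{for }m=1,\dots,M,$$

with each coordinate reduced modulo $2\pi$ into $[-\pi,\pi)$. By mixed radix expansion, $\sum_l(n_l+N_l)z_l$ takes each of the values $0,1,\dots,\mu-1$ exactly once as $\boldsymbol n$ ranges over the indices in Eq.(11). The numbers $\boldsymbol n^\top\boldsymbol z$ are therefore $\mu$ consecutive integers. Since $r=\mu$ and

$$\exp(i\boldsymbol n^\top\boldsymbol x_m)=\exp\!\left(\frac{2\pi i\,m\,\boldsymbol n^\top\boldsymbol z}{M}\right),$$

the sampling operator of these points has the matrix (12) in the basis (11). ∎

## References

[1] A. Albert, Regression and the Moore-Penrose Pseudoinverse, Academic Press, New York and London, 1972.

[2] R. Drnovšek, "On the S-matrix conjecture," arXiv:1306.6786, 2013.

[3] E. Frankel and J. Urschel, "On the Frobenius norm of the inverse of a non-negative matrix," arXiv:2409.04354, 2024.

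[4] V. K. Goyal, J. Kovačević, and J. A. Kelner, "Quantized frame expansions with erasures," Appl. Comput. Harmon. Anal., vol. 10, no. 3, pp. 203–233, 2001.

[5] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbf R^N$: Analysis, synthesis, and algorithms," IEEE Trans. Inform. Theory, vol. 44, pp. 16–31, 1998.

[6] E. Riccomagno, R. Schwabe, and H. P. Wynn, "Lattice-based D-optimum design for Fourier regression," Ann. Statist., vol. 25, no. 6, pp. 2313–2327, 1997.

[7] M. Sugiyama and H. Ogawa, "Active learning for optimal generalization in trigonometric polynomial models," IEICE Trans. Fundamentals, vol. E84-A, no. 9, pp. 2319–2329, 2001.

[8] T. Zhang, "The A-optimal design problem and the S-matrix conjecture," arXiv:2609.20306, 2026.
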